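# Polynomial Bounds for the Volume of ε-Normal Sets to Convex Feasible Sets

Claude

*Autonomous unpublished manuscript*

A closed convex set with nonempty interior and no lines is considered. We determine when the volume of its ε-normal sets is bounded above by a negative power of the absolute value of a nonzero polynomial. This happens exactly for Siegel-type sets built from a representation of a Euclidean Jordan algebra and a commuting matrix pencil over a compact semialgebraic base. If the set lies between no two parallel hyperplanes, every such bound is an identity up to a constant factor. We apply the result to semidefinite problems with conic constraints and give examples.

## 1. Introduction

The ε-normal set $N_A^\varepsilon(x)$ consists of the negatives of the linear objectives for which $x$ is an ε-approximate minimizer over $A$. Its volume therefore measures how many problems one point solves approximately.

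In their work on ε-duality, Lee and Lee [1, Proposition 3.4] computed this set for $A=\mathbb R^m_+$. At interior points their formula gives the volume $\varepsilon^m/(m!\,x_1\cdots x_m)$. Here $x_1\cdots x_m$ is the determinant of the matrix inequality defining $A$. We ask for which other feasible sets the determinant, or any polynomial at all, bounds this volume.

Up to normalization, the logarithm of the volume is the universal barrier [2]. Güler [3] identified it for cones with the logarithm of the characteristic function. For symmetric cones that function is a negative power of a polynomial [4]. Characterizations of symmetric cones among homogeneous cones [5], hyperbolicity of denominators of dual volumes [6, 7], Jordan rigidity for Riesz kernels [8], and polynomial equations of affine spheres [9] have also been studied. For cones, our question is close to the Russo–Zak complete divisibility conjecture [10, Conjecture 1.6].

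In this paper we answer the question for all closed convex sets with nonempty interior and no lines (Theorem 3.6). We assume only an inequality, and neither a conic structure nor any symmetry. To our knowledge, no such classification was available. For bounded sets the condition is simply semialgebraicity, so the content lies in the unbounded case.

The sets we obtain are real analogues of Siegel domains of the third kind [11] with quasi-symmetric fibres [12]. The proof borrows several ideas:

- Segre's divisibility of Hessian minors [13];
- Benzécri's affine rescaling [14];
- the passage from constant scalar invariants to local homogeneity [15];
- Vinberg's decomposition of homogeneous convex domains [16];
- Casalis's passage from quadratic variance functions to Jordan algebras [17].

We prove the versions that we need.

## 2. Preliminaries

The problem studied in [1] is

$$\text{(SDP)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad F(x):=F_0+\sum_{i=1}^m x_iF_i\succeq0,\quad x\in C.$$

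Here $f$ is convex, $C\subset\mathbb R^m$ is a closed convex cone, and the $F_i$ belong to the space $S_n$ of real symmetric $n\times n$ matrices.

**Definition 2.1.** A closed convex set $A\subset\mathbb R^m$ is *regular* if it has nonempty interior $\Omega$ and contains no line. For $x\in\Omega$ and $\varepsilon>0$, put

$$N_A^\varepsilon(x)=\{v\mid\langle v,y-x\rangle\le\varepsilon\ \text{ for all }y\in A\},\qquad V_A(x)=\operatorname{vol}N_A^1(x).$$

We call $A$ *polynomially controlled* if $|p|^\alpha V_A$ is bounded on $\Omega$ for some nonzero real polynomial $p$ and some $\alpha>0$.

The set $N^1_A(x)$ is the polar of $A-x$. It is compact with nonempty interior, and $\operatorname{vol}N_A^\varepsilon(x)=\varepsilon^mV_A(x)$. Let $\sigma_A$ be the support function of $A$. The gauge of $N_A^1(x)$ is $\sigma_A(v)-\langle v,x\rangle$, so

$$m!\,V_A(x)=\int_{\mathbb R^m}\exp\big(\langle v,x\rangle-\sigma_A(v)\big)\,dv. \tag{2.1}$$

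In particular, $V_A$ is real analytic. If $\gamma$ is an affine automorphism of $A$, then $V_A\circ\gamma=V_A/|\det\gamma|$.

**Definition 2.2.** Take the following data, where spaces of dimension zero are allowed.

1. A Euclidean Jordan algebra $J$ with an associative inner product, unit $e$ and cone of squares $K$.
2. A Euclidean space $E$ and a linear map $\rho:J\to\operatorname{Sym}(E)$ with $\rho(e)=I$ and $\rho(y^2)=\rho(y)^2$.
3. A compact convex semialgebraic set $B\subset\mathbb R^r$ with nonempty interior.
4. An affine map $M:\mathbb R^r\to\operatorname{Sym}(E)$ whose values commute with $\rho(J)$ and are positive definite on $\operatorname{int}B$.

Define $Q:E\times E\to J$ by $\langle y,Q(b,b')\rangle=\langle\rho(y)b,b'\rangle$. The associated *Siegel set* is the closure of

$$\big\{(u,b,s)\ \big|\ u\in\operatorname{int}B,\quad z:=s-Q(M(u)^{-1}b,b)\in\operatorname{int}K\big\}. \tag{2.2}$$

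**Proposition 2.3** (see [4]). *Let $L(a)$ denote multiplication by $a$ in $J$, and let $P(a)=2L(a)^2-L(a^2)$. The cone $K$ is self-dual, and its interior is the component of $e$ in $\{\det P\ne0\}$. For $a\in\operatorname{int}K$, the map $P(a^{-1/2})=P(a)^{-1/2}$ is a self-adjoint automorphism of $K$ sending $a$ to $e$. Moreover, $\rho(P(a)y)=\rho(a)\rho(y)\rho(a)$.*

**Proposition 2.4** (see [18, 19]).

1. *The common real zeros of two coprime polynomials on $\mathbb R^m$ form a set of dimension at most $m-2$.*
2. *Two finite lists of real tensors of the same types lie in one $O(m)$-orbit if all corresponding complete contractions of their tensor products agree.*

The second statement combines the first fundamental theorem of invariant theory with the fact that polynomial invariants separate the orbits of a compact group.

For a polynomial $q$, put $\|q\|=\max\{|q(\xi)|\mid\|\xi\|_1\le1/2\}$. The next two lemmas are folklore.

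**Lemma 2.5.** *Fix a degree bound and finitely many exponents $\gamma_i>0$. There is a constant $c$ such that all polynomials $q_i$ within the degree bound satisfy*

$$\prod_i\|q_i\|^{\gamma_i}\le c\max_{\|\xi\|_1\le1/2}\prod_i|q_i(\xi)|^{\gamma_i}.$$

*Proof.* The maximum is continuous and positive on the product of the unit spheres, which is compact. ∎

From now on, $u=(u_1,\dots,u_r)$ is a basis of the linear functions that are bounded on $A$. Thus $r=0$ exactly when $A$ lies between no two parallel hyperplanes.

**Lemma 2.6.** *Let $q_i$ be nonzero polynomials and $\gamma_i>0$. If $\prod|q_i|^{\gamma_i}$ is bounded on $\Omega$, then every $q_i$ depends only on $u$.*

*Proof.* We use induction on $m$, allowing any nonempty open convex set $\Omega$. If $\Omega$ is bounded, there is nothing to prove. Otherwise $\Omega+\mathbb R_+d\subset\Omega$ for some $d\neq0$.

If no $q_i$ vanishes at $x\in\Omega$, boundedness forces every polynomial $t\mapsto q_i(x+td)$ to be constant. Hence all $\partial_dq_i$ vanish identically, and we pass to $\mathbb R^m/\mathbb Rd$. ∎

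For an irreducible polynomial $\pi$, let $k(\pi)$ be the rank of the form $D^2\pi$ on $(\nabla\pi)^\perp$, computed over the fraction field of $\mathbb R[x]/(\pi)$. Equivalently, the Hessian of $\pi$ bordered by $\nabla\pi$ has rank $k(\pi)+2$ modulo $\pi$.

**Lemma 2.7.** *Let $p_i$ be pairwise nonproportional irreducible polynomials, and put*

$$w=\prod_ip_i^{\,k(p_i)+2},\qquad H=-D^2\log|w|,\qquad R=w\det H. \tag{2.3}$$

*Then $w$ times any minor of $H$ is a polynomial. In particular, $R$ is a polynomial.*

*Proof.* Poles can occur only along the $p_i$. Fix $\pi=p_i$ and $k=k(\pi)$. Let $\mathcal O$ be the ring of rational functions with denominator prime to $\pi$. Up to a matrix over $\mathcal O$,

$$H=(k+2)\big(\pi^{-2}\nabla\pi\nabla\pi^T-\pi^{-1}D^2\pi\big).$$

Some partial derivative of $\pi$ is a unit of $\mathcal O$. Hence there is $T\in GL_m(\mathcal O)$ with $\nabla\pi^TT=(1,0,\dots,0)$. By lifting a congruence from $\mathcal O/(\pi)$, we may also arrange that the lower right block of order $m-1$ of $T^TD^2\pi\,T$ vanishes modulo $\pi$ outside its leading $k\times k$ corner. Then

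$$\operatorname{diag}(\pi I_{k+1},I)\;T^THT\;\operatorname{diag}(\pi,I)$$

has entries in $\mathcal O$. So the minors of $T^THT$ have poles of order at most $k+2$ along $\pi$. The Cauchy–Binet formula gives the same for $H$. ∎

## 3. Classification Theorem

In Lemmas 3.1–3.4, $A$ is regular, $V=V_A$, and $|p|^\alpha V$ is bounded on $\Omega$, where $p\neq0$ and $\alpha>0$. Fix $\bar x\in\Omega$. The signs $\lesssim$ and $\gtrsim$ hide positive constants independent of the variable point.

**Lemma 3.1.** *There are irreducible factors $p_i$ of $p$ for which the polynomial $w$ of (2.3) has the following properties.*

1. *$w$ vanishes on $\partial A$.*
2. *$|p|^{2\alpha}=\theta|w|$, where $\theta$ is a product of positive powers of absolute values of nonzero polynomials.*
3. *If $p_i$ does not divide a polynomial $q$, there is $y\in\partial A$ with $p_i(y)=0$ and $q(y)\ne0$ such that $|w(x_t)|V(x_t)^2\gtrsim1$ as $t\downarrow0$. Here $x_t=y+t(\bar x-y)$.*

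*Proof.* Let $y\in\partial A$ have outer normal $\nu$. For some $c>0$ and all small $t$, the set $N^1_A(x_t)$ contains both $cN_A^1(\bar x)$ and $c\nu/t$. Hence $V(x_t)\to\infty$, and so $p(y)=0$.

By Proposition 2.4(1), at a dense set of points of $\partial A$ exactly one irreducible factor of $p$ vanishes, and its gradient is nonzero. Near such a point, $\partial A$ coincides with the zero set of that factor, by invariance of domain. Let the $p_i$ be the factors that occur in this way. Then (1) holds by density.

Fix $i$ and put $k=k(p_i)$. By Proposition 2.4(1), we can choose such a point $y$ with $p_i(y)=0$ and $q(y)\ne0$, at which $D^2p_i$ has rank $k$ on the tangent space. Let $\nu=\pm\nabla p_i$ be the outer normal. There are smooth curves $y_1(\tau),\dots,y_k(\tau)$ in $\partial A$, starting at $y$, such that $\nu(y)$ and the vectors $(\nu\circ y_j)'(0)$ are linearly independent.

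Since $\langle\nu(y_j(\tau)),y_j(\tau)-y\rangle=O(\tau^2)$, the set $N_A^1(x_t)$ contains

$$c\,t^{-1}\nu(y),\qquad c\,t^{-1}\nu\big(y_j(\sqrt t)\big)\quad(1\le j\le k)$$

for some $c>0$. Complete the independent vectors above to a basis with fixed vectors of $cN_A^1(\bar x)$. These fixed vectors, the displayed vectors and $0$ span a simplex in $N_A^1(x_t)$. Its volume gives

$$V(x_t)\gtrsim t^{-(k+1)}t^{k/2}=t^{-(k+2)/2}.$$

Now $|p_i(x_t)|$ has exact order $t$, and the other factors of $p$ do not vanish at $y$. This proves (3). It also shows that the multiplicity $a_i$ of $p_i$ in $p$ satisfies $2\alpha a_i\ge k+2$, which proves (2). ∎

By (1), $A$ is the closure of a union of components of $\{w\ne0\}$. In particular, $A$ is semialgebraic.

Let $G$ be the Lie group of invertible affine maps $\gamma$ with $u\circ\gamma=u$ and $w\circ\gamma\in\mathbb Rw$. Its Lie algebra $\mathfrak g$ consists of the affine vector fields $X$ with $Xu=0$ and $Xw\in\mathbb Rw$. Their flows preserve each component of $\{w\neq0\}$, and hence preserve $A$.

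The next lemma derives symmetry from the inequality.

**Lemma 3.2.** *The functions $R$, $\theta$ and $wV^2$ depend only on $u$. There is $x_0\in\Omega$ such that*

$$w(x_0)\ne0,\qquad H(x_0)\succ0,\qquad\{X(x_0)\mid X\in\mathfrak g\}=\ker u.$$

*Proof.* For $v\in\operatorname{int}N_A^1(\bar x)$, the function $|w(x)|e^{\langle v,x\rangle}$ tends to zero at infinity in $A$ and vanishes on $\partial A$. At a maximum point, $v=-\nabla\log|w|$ and $H\succeq0$. By Sard's theorem, we may take $v$ to be a regular value of $-\nabla\log|w|$. This gives $x_0$ with $w(x_0)\neq 0$ and $H(x_0)\succ0$. Thus $R(x_0)\ne0$.

*Step 1: rescaling.* For $x\in\Omega$, choose $v_1,\dots,v_m\in N_A^1(x)$ maximizing $|\det(v_1,\dots,v_m)|$. Let $T_x$ be the inverse transpose of this matrix. By Cramer's rule, $T_x^TN_A^1(x)\subset[-1,1]^m$. Hence

$$1/m!\le|\det T_x|\,V(x)\le2^m. \tag{3.1}$$

For $\|\xi\|_1\le1/2$, the bipolar theorem gives $x+T_x\xi\in\Omega$. Moreover, $N_A^1(x+T_x\xi)\supset\frac23N_A^1(x)$. So $\theta|w|\lesssim(\det T_x)^2$ at all these points. Write $q_x(\xi)=q(x+T_x\xi)$ for any function $q$. Lemma 2.5 yields

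$$\theta(x)\|w_x\|\lesssim(\det T_x)^2. \tag{3.2}$$

Put

$$\Delta^{x}=\det\big(\nabla w_x\nabla w_x^T-w_xD^2w_x\big)=(\det T_x)^2\,w_x^{2m-1}R_x. \tag{3.3}$$

The first expression bounds $\|\Delta^x\|$ from above. The second, with Lemma 2.5 and (3.2), bounds it from below:

$$\theta(x)|R(x)|\,\|w_x\|^{2m}\lesssim\|\Delta^x\|\lesssim\|w_x\|^{2m}. \tag{3.4}$$

Thus $\theta|R|$ is bounded. By Lemma 2.6, $R$ and all polynomials occurring in $\theta$ depend only on $u$.

*Step 2: scalar invariants depend only on $u$.* Take a tensor product of $\ell$ tensors of the form $D^jw/w$ and any number of the covectors $du_i$. Let $\mathcal I$ be a complete contraction of it by $\kappa$ copies of $H^{-1}$.

Then $\mathcal I_x$ is the same contraction formed from $w_x$ and the covectors $T_x^Tdu_i$. These covectors are bounded uniformly in $x$, because $u$ is bounded on $A$. By Cramer's rule,

$$\Psi^x:=w_x^\ell\,(\Delta^x)^\kappa\,\mathcal I_x\ \text{ is a polynomial, and }\ \|\Psi^x\|\lesssim\|w_x\|^{\ell+2m\kappa}. \tag{3.5}$$

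Assume $\mathcal I\ne0$ and write $\mathcal I=q/d$ in lowest terms. Every irreducible factor of $d$ divides $wR$. Suppose that one of them does not depend only on $u$. By Step 1, it is some $p_i$ that divides neither $R$ nor any polynomial occurring in $\theta$.

Lemma 3.1(3) then gives a point $y$ at which $d=0$ and $qR\theta\ne0$. Along $x=x_t$, that lemma, (3.1) and (3.2) give

$$|w(x)|\gtrsim(\det T_x)^2\gtrsim\|w_x\|.$$

By (3.3), $|\Delta^x(0)|\gtrsim\|w_x\|^{2m}$. Evaluating (3.5) at $\xi=0$ shows that $\mathcal I(x_t)$ is bounded. This contradicts $d(y)=0\ne q(y)$.

So $d$ depends only on $u$, and therefore $\|d_x\|\lesssim1$. Apply Lemma 2.5 to the identity

$$q_x\,w_x^\ell\,(\Delta^x)^\kappa=d_x\Psi^x.$$

By (3.4) and (3.5), $|q|(\theta|R|)^\kappa$ is bounded on $\Omega$. By Lemma 2.6, $q$ also depends only on $u$.

*Step 3: transitivity.* Let $x$ be near $x_0$, with $u(x)=u(x_0)$. Consider the Taylor tensors of

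$$\xi\mapsto w\big(x+H(x)^{-1/2}\xi\big)/w(x),$$

together with the covectors $H(x)^{-1/2}du_i$. By Step 2, their complete contractions agree with those at $x_0$. By Proposition 2.4(2), the two lists differ by some $O\in O(m)$. The affine map

$$x_0+H(x_0)^{-1/2}\xi\ \longmapsto\ x+H(x)^{-1/2}O\xi$$

then belongs to $G$. So the orbit of $x_0$ contains an open subset of $x_0+\ker u$. The orbit map has constant rank, so it is a submersion into this affine space. This proves the assertion about $\mathfrak g$.

Finally, let $\gamma$ lie in the identity component of $G$. We have $R\circ\gamma=R$ and $(\det H)\circ\gamma=(\det\gamma)^{-2}\det H$. Hence $w\circ\gamma=(\det\gamma)^2w$, and $wV^2$ is invariant. Its derivatives along $\ker u$ therefore vanish near $x_0$. By analyticity they vanish on $\Omega$. ∎

**Lemma 3.3.** *There are affine coordinates $(u,b,s)\in\mathbb R^r\times E\times J$, with $E$ and $J$ vector spaces, in which $x_0=(u_0,0,e)$ and $\Omega$ has the form (2.2). Here:*

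- *$B$ is the closure of $u(\Omega)$, and $K$ is a closed convex cone;*
- *$M:\mathbb R^r\to\operatorname{End}(E)$ is affine, $M(u_0)=I$, and $M(u)$ is invertible on $\operatorname{int}B$;*
- *$Q$ is bilinear, and $Q(b,M(u)b')$ is symmetric in $b,b'$.*

*Moreover, $w(u,b,s)=w_0(u)w_1(z)$ for polynomials $w_0,w_1$, with $w_1$ homogeneous.*

*Proof.* We first find a dilation in $\mathfrak g$. Work near $x_0$ in $x_0+\ker u$, and put

$$\varphi=-\log|w|,\qquad g=D^2\varphi\succ0,\qquad\eta=-g^{-1}\nabla\varphi.$$

Differentiating $g\eta=-\nabla\varphi$ gives

$$g(D\eta\,v,v')=-g(v,v')-D^3\varphi[\eta,v,v']. \tag{3.6}$$

Thus $D\eta$ is $g$-self-adjoint. Both $g$ and $\eta$ are invariant under $\mathfrak g$, so $g(\eta,\eta)=-D\varphi[\eta]$ is constant. Differentiating this gives $D\eta\,\eta=\eta$. One more differentiation gives

$$D^2\eta[\eta,\cdot]=D\eta-(D\eta)^2.$$

Choose $X\in\mathfrak g$ with $X(x_0)=\eta(x_0)$. Let $X_1$ be its linear part on $\ker u$, and let $\Pi=D\eta(x_0)$. Differentiating the invariance relation $D\eta\,X=X_1\eta$ at $x_0$ gives

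$$\Pi-\Pi^2=X_1\Pi-\Pi X_1.$$

In an eigenbasis of $\Pi$, the left side is diagonal and the right side has zero diagonal. So both vanish, and $\Pi$ is an orthogonal projection commuting with $X_1$.

Since $X\varphi$ is constant, $D^3\varphi[X,v,v]+2g(X_1v,v)=0$. Together with (3.6), this gives

$$X_1=\tfrac12(I+\Pi)+X_2,$$

where $X_2$ is skew-adjoint and commutes with $\Pi$.

Put $E=\ker\Pi$ and $J=\operatorname{im}\Pi$. Since $X_1$ is invertible, $X$ has one zero in each fibre of $u$, and this zero depends affinely on $u$. Take it as the origin of the fibre, so that $X(u,b,s)=X_1(b,s)$. Since $X(x_0)=\eta(x_0)\in J$, the point $x_0$ has the form $(u_0,0,e)$.

Let $\delta=\frac12b\,\partial_b+s\,\partial_s$. On polynomials of bounded degree, $\delta$ and $X-\delta$ act as commuting operators, diagonalizable over $\mathbb C$. Their eigenvalues are real and purely imaginary, respectively. Since $Xw\in\mathbb Rw$, it follows that $\delta w=Xw$. Hence $\delta\in\mathfrak g$.

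The eigenspaces of $\operatorname{ad}\delta$ split $\mathfrak g$ into fields of four types:

$$\sigma(u)\partial_s,\qquad\beta(u)\partial_b+(\lambda b)\partial_s,\qquad(\lambda b)\partial_b+(\mu s)\partial_s,\qquad(\mu s)\partial_b.$$

Here $\sigma,\beta$ are affine and $\lambda,\mu$ are linear. Nonconstant trajectories of the first and last types are full lines. Since $A$ contains no line, these two types vanish. By Lemma 3.2, the values $\beta(u_0)$ of the second type fill $E$, and the values $\mu e$ of the third type fill $J$.

Suppose that a field of the second type has $\beta(u)=0$ at some $u\in u(\Omega)$. Its trajectories in that fibre are lines or points, so $\lambda=0$. Then all its trajectories are lines or points, so the field is zero. Consequently the fields of the second type are

$$X_\zeta=M(u)\zeta\,\partial_b+2Q(\zeta,b)\,\partial_s\qquad(\zeta\in E),$$

where $M$ is affine, $Q$ is bilinear, $M(u_0)=I$, and $M(u)$ is invertible on $u(\Omega)=\operatorname{int}B$. Their brackets are of the first type and hence vanish. This is the stated symmetry.

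For $\zeta=-M(u)^{-1}b$, the time-one flow of $X_\zeta$ sends $(u,b,s)$ to $(u,0,z)$. By $\delta$-invariance, each slice $\{s\mid(u,0,s)\in\Omega\}$ with $u\in\operatorname{int}B$ is a nonempty open convex cone. Its closure is the set $K$ of recession directions of $A$ lying in $J$, which does not depend on $u$. This proves (2.2).

The field $X_\zeta$ lowers $\delta$-degrees, so $X_\zeta w=0$. Hence $w(u,b,s)=w(u,0,z)$. For a field of the third type, the derivative of $\log|w(u,0,s)|$ along $\mu s$ is constant. The vectors $\mu s$ span $J$ for $s$ near $e$. So $\partial_s\log|w(u,0,s)|$ is independent of $u$, which gives the factorization. Finally, $w_1$ is homogeneous because $\delta w\in\mathbb Rw$. ∎

**Lemma 3.4.** *The data of Lemma 3.3 satisfy Definition 2.2.*

*Proof.* The set $B$ is compact, convex and semialgebraic. Put $\psi=-\log|w_1|$. At $(u_0,0,s)$, the matrix $H$ is block diagonal in $(u,b,s)$. Its last two blocks are

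$$-2D\psi(s)[Q(\cdot,\cdot)]\qquad\text{and}\qquad D^2\psi(s). \tag{3.7}$$

Both are positive definite at $s=e$. By Lemma 2.7, $RH^{-1}$ is polynomial. By Lemma 3.2, $R$ is a nonzero constant on $\{u=u_0\}$. So the inverses of the blocks (3.7) are polynomial in $s$. They are homogeneous of degrees one and two, respectively.

*The Jordan algebra.* Give $J$ the inner product $D^2\psi(e)$. Put $j=-\nabla\psi$ and $P=(D^2\psi)^{-1}$, and define a product by

$$\langle a\circ a',a''\rangle=-\tfrac12D^3\psi(e)[a,a',a''].$$

This product is commutative, and the inner product is associative. Euler's identities show that $e$ is the unit and that $P(s)j(s)=s$.

For $h\in J$, write $L=L(h)$, $L_2=L(h^2)$ and $h^3=Lh^2$. The Taylor expansions are

$$j(e+h)=e-h+h^2-j_3(h)+j_4(h)-\cdots,\qquad P(e+h)=I+2L+P(h).$$

The terms of degrees two and three in $-P\,Dj=I$ give

$$Dj_3=4L^2-P(h),\qquad Dj_4=2L\,Dj_3-2P(h)L. \tag{3.8}$$

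The terms of degrees three and four in $P(s)j(s)=s$ give

$$j_3=2h^3-P(h)h,\qquad j_4=2Lj_3-P(h)h^2. \tag{3.9}$$

Applying the first identity of (3.8) to $h$ gives $3j_3=4h^3-P(h)h$. With (3.9), this yields $j_3=h^3$. Hence

$$Dj_3=2L^2+L_2,\qquad P(h)=2L^2-L_2,\qquad j_4=h^2\circ h^2.$$

The second identity of (3.8) now reads $4L_2L=2(LL_2+L_2L)$. Thus $LL_2=L_2L$, which is the Jordan identity.

*The cone.* On the fibre $\Omega\cap\{u=u_0\}$, the function $wV^2$ is a nonzero constant. So $w_1\neq0$ on $\operatorname{int}K$, and $P$ is invertible there. By Proposition 2.3, $\operatorname{int}K$ lies in the open cone of squares.

On that open cone, $\nabla w_1/w_1=P(s)^{-1}s$ is locally bounded, so $w_1$ has no zeros there. Since $w_1$ vanishes on $\partial K$, the two open cones coincide.

*The representation.* Give $E$ the inner product $\langle e,Q(b,b')\rangle$, which is positive definite by (3.7). Define $\rho$ by $\langle\rho(y)b,b'\rangle=\langle y,Q(b,b')\rangle$. Then $\rho(e)=I$. We showed above that $\tilde\rho(s):=\rho(j(s))^{-1}$ is linear in $s$. Therefore

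$$\big(I-\rho(h)+\rho(h^2)-\cdots\big)\big(I+\tilde\rho(h)\big)=I.$$

The terms of degrees one and two give $\tilde\rho=\rho$ and $\rho(h^2)=\rho(h)^2$.

By Lemma 3.3, every $\rho(y)M(u)$ is self-adjoint. Taking $y=e$ shows that $M(u)$ is self-adjoint, and it follows that $M(u)$ commutes with $\rho(J)$. Finally, $M$ is invertible on the connected set $\operatorname{int}B$ and equals $I$ at $u_0$. So it is positive definite there. ∎

For the converse, we compute the volume on a Siegel set. We put $V_B=1$ when $r=0$.

**Proposition 3.5.** *A Siegel set $A$ is regular, and its recession cone is $\{0\}\times\{0\}\times K$. For some constant $c>0$, at all interior points,*

$$\operatorname{vol}N_A^\varepsilon(u,b,s)=\frac{c\,\varepsilon^m\,V_B(u)}{\sqrt{\det M(u)\,\det\rho(z)\,\det P(z)}}. \tag{3.10}$$

*Proof.* For $y\in K$, we have $\rho(y)\succeq0$, and the function

$$\langle y,z\rangle=\langle y,s\rangle-\big\langle M(u)^{-1}\rho(y)^{1/2}b,\ \rho(y)^{1/2}b\big\rangle$$

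is concave in $(u,b,s)$. Hence the open set (2.2) is convex.

A recession direction has zero $u$-component because $B$ is compact. It has zero $b$-component because $\langle e,s\rangle\ge\langle M(u)^{-1}b,b\rangle$ on (2.2). So the recession cone is as stated, and $A$ contains no line.

Apply (2.1) with dual variable $(v,2\beta,-y)$. The support function is infinite for $y\notin K$. For $y\in\operatorname{int}K$, it equals

$$\sup_{u'\in B}\big\{\langle v,u'\rangle+\langle M(u')\rho(y)^{-1}\beta,\beta\rangle\big\}.$$

The second term is affine in $u'$. After a translation of $v$, integration in $v$ therefore leaves a constant multiple of

$$V_B(u)\exp\big(2\langle\beta,b\rangle-\langle M(u)\rho(y)^{-1}\beta,\beta\rangle-\langle y,s\rangle\big).$$

The Gaussian integral in $\beta$ shows that $V_A$ is a constant multiple of

$$V_B(u)\,(\det M(u))^{-1/2}\int_K(\det\rho(y))^{1/2}\exp(-\langle y,z\rangle)\,dy.$$

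Substituting $y=P(z^{-1/2})y'$ and using Proposition 2.3 gives (3.10). ∎

**Theorem 3.6** (classification). *A regular convex set $A$ is polynomially controlled if and only if it is affinely equivalent to a Siegel set. Moreover, if $p\ne0$, $\alpha>0$ and $|p|^\alpha V_A$ is bounded, then this function depends only on the linear functions that are bounded on $A$.*

*Proof.* ($\Rightarrow$) Apply Lemmas 3.3 and 3.4. The last assertion follows from $|p|^{2\alpha}V_A^2=\theta|w|V_A^2$ and Lemma 3.2.

($\Leftarrow$) Polynomial control is an affine invariant, so let $A$ be a Siegel set. Choose a nonzero polynomial $q$ vanishing on $\partial B$. If $r>0$, then on $\operatorname{int}B$,

$$|q(u)|\lesssim\operatorname{dist}(u,\partial B),\qquad V_B(u)\lesssim\operatorname{dist}(u,\partial B)^{-r}.$$

So $|q|^rV_B$ is bounded. For a large integer $a$,

$$p=q^{2r}(\det M(u))^a\det\rho(z)\det P(z)$$

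is a nonzero polynomial in $(u,b,s)$. By (3.10), $|p|^{1/2}V_A$ is bounded. ∎

**Corollary 3.7.** *Let $A$ be regular.*

1. *Suppose that $A$ lies between no two parallel hyperplanes. Then $A$ is polynomially controlled exactly when it is affinely equivalent to $\{(b,s)\mid s-Q(b,b)\in K\}$, with $K$ and $Q$ as in Definition 2.2. Every bounded function $|p|^\alpha V_A$ is then constant.*
2. *If $A$ is a cone, it is polynomially controlled exactly when it is symmetric.*
3. *If $A$ is a polyhedron, it is polynomially controlled exactly when it is affinely equivalent to the product of a polytope and an orthant.*

*Proof.* Part (1) is the case $r=0$. A cone equals its recession cone, so (2) follows from Theorem 3.6 and Proposition 3.5.

A regular polyhedron is the sum of a polytope and its recession cone. In (3), the coordinate $b$ is therefore bounded, which forces $E=0$. A polyhedral symmetric cone is linearly isomorphic to an orthant. Conversely, the product of a polytope and an orthant is a Siegel set. ∎

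**Corollary 3.8.** *Suppose that the feasible set $A$ of* (SDP) *is regular and contains a point with $F(x)\succ0$. Suppose also that, for some $c,\alpha>0$,*

$$\operatorname{vol}N_A^\varepsilon(x)\le c\,\varepsilon^m(\det F(x))^{-\alpha}\qquad(x\in\operatorname{int}A). \tag{3.11}$$

*Then $A$ is affinely equivalent to a Siegel set, and the conic constraint is redundant. If $A$ lies between no two parallel hyperplanes, then (3.11) is an equality everywhere for the least admissible $c$.*

*Proof.* Only the redundancy remains to be shown. By Lemma 3.1, $\det F$ vanishes on $\partial A$. The connected set $\{F\succ0\}$ meets $A$ and avoids $\partial A$, so it lies in $A$. Its closure is $\{F\succeq0\}$. ∎

**Example 3.9.** (a) Up to affine equivalence, the unbounded Siegel sets in the plane are the quadrant, the half-strip and the convex region bounded by a parabola. For

$$F(x)=\begin{pmatrix}x_1&x_2\\x_2&1\end{pmatrix},\qquad C=\mathbb R^2,$$

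we obtain $\operatorname{vol}N_A^\varepsilon(x)=\frac\pi2\varepsilon^2(\det F(x))^{-3/2}$. If $C$ is replaced by $\mathbb R^2_+$, no polynomial controls the volume. No polynomial controls it for the hyperbolic region $\{x\in\mathbb R^2_+\mid x_1x_2\ge1\}$ either.

(b) Let $\Gamma:\mathbb R^r\to S_q$ be affine. Suppose that $B=\{\Gamma\succeq0\}$ is compact and that $\Gamma$ is positive definite somewhere. With no conic constraint, take

$$F(u,Y,Z)=\begin{pmatrix}\Gamma(u)&Y^T\\Y&Z\end{pmatrix},\qquad Y\in\mathbb R^{k\times q},\quad Z\in S_k,\quad n=q+k.$$

The feasible set is the Siegel set with $J=S_k$, $\rho(y)Y=yY$ and $M(u)Y=Y\Gamma(u)$. Since $\det F=\det\Gamma\cdot\det z$, formula (3.10) becomes

$$\operatorname{vol}N_A^\varepsilon=c\,\varepsilon^m\,V_B(u)\,(\det\Gamma(u))^{(q+1)/2}\,(\det F)^{-(n+1)/2}.$$

For $r=0$ and $\Gamma=I_q$, this gives equality in (3.11). For $\Gamma(u)=\operatorname{diag}(u,1-u)$, it gives

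$$\operatorname{vol}N_A^\varepsilon=c\,\varepsilon^m\sqrt{u(1-u)}\;(\det F)^{-(n+1)/2}.$$

Here (3.11) holds but is not an identity. So the hypothesis on parallel hyperplanes in Corollary 3.8 cannot be replaced by unboundedness.

## References

[1] G. M. Lee and J. H. Lee, "ε-duality theorems for convex semidefinite optimization problems with conic constraints," *Journal of Inequalities and Applications*, vol. 2010, Article ID 363012, 2010.

[2] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[3] O. Güler, "Barrier functions in interior point methods," *Mathematics of Operations Research*, vol. 21, no. 4, pp. 860–885, 1996.

[4] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Clarendon Press, 1994.

[5] C. Kai, "A characterization of symmetric cones by an order-reversing property of the pseudoinverse maps," *Journal of the Mathematical Society of Japan*, vol. 60, 2008.

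[6] A. D. Scott and A. D. Sokal, "Complete monotonicity for inverse powers of some combinatorially defined polynomials," *Acta Mathematica*, vol. 213, pp. 323–392, 2014.

[7] E. Mazzucchelli and P. Raman, "Canonical forms as dual volumes," arXiv:2509.02239.

[8] D. Wei, "Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity," arXiv:2609.31592.

[9] D. J. F. Fox, "Functions dividing their Hessian determinants and affine spheres," arXiv:1307.5394.

[10] B. Fu and J. Liu, "Normalized tangent bundle, varieties with small codegree and pseudoeffective threshold," arXiv:2206.03770.

[11] I. I. Piatetski-Shapiro, *Automorphic Functions and the Geometry of Classical Domains*, Gordon and Breach, 1969.

[12] I. Satake, *Algebraic Structures of Symmetric Domains*, Princeton University Press, 1980.

[13] B. Segre, "Bertini forms and Hessian matrices," *Journal of the London Mathematical Society*, vol. 26, pp. 164–176, 1951.

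[14] J.-P. Benzécri, "Sur les variétés localement affines et localement projectives," *Bulletin de la Société Mathématique de France*, vol. 88, pp. 229–332, 1960.

[15] F. Prüfer, F. Tricerri, and L. Vanhecke, "Curvature invariants, differential operators and local homogeneity," *Transactions of the American Mathematical Society*, vol. 348, pp. 4643–4652, 1996.

[16] E. B. Vinberg, "The theory of convex homogeneous cones," *Transactions of the Moscow Mathematical Society*, vol. 12, pp. 340–403, 1963.

[17] M. Casalis, "Les familles exponentielles à variance quadratique homogène sont des lois de Wishart sur un cône symétrique," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 312, pp. 537–540, 1991.

[18] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[19] H. Weyl, *The Classical Groups: Their Invariants and Representations*, Princeton University Press, 1939.
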